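# Tight Limits on Zero-Noise Extrapolation for Random Quantum Circuits of Arbitrary Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. recently gave algorithms that learn the expectation values of noisy random circuits on any architecture, and proposed extrapolating the learned values to zero noise. We determine how accurate this extrapolation can be. We consider Haar-random gates, depolarizing noise of fixed total strength $\lambda$ per qubit, and normalized observables of bounded Pauli weight. The error is averaged over the gates and maximized over the architecture and the input state. The extrapolator may be nonlinear and adaptive, but it sees only the noisy response to the input of interest and does not know the gates.

If the noise levels have a fixed spacing $h$, as with integer amplification factors, error $\epsilon$ costs $\exp[\Theta(\epsilon^{-h/\ln 2})]$ samples. The lower bound holds for a single-qubit observable on circuits of size ${\rm poly}(1/\epsilon)$. With a smaller exponent it also holds for the input $|0^n\rangle$. If every noise level above $\lambda$ is available, the cost falls to $\epsilon^{-\pi/\arcsin[\ln2/(\ln2+2\lambda)]}$, which is optimal up to logarithmic factors. Both upper bounds are attained by linear rules that do not depend on the number of qubits, the depth or the architecture.

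## I. Introduction

A quantum processor returns the expectation values of a noisy circuit, while its user usually wants those of the ideal one. Zero-noise extrapolation (ZNE) runs the circuit at several increased noise levels and continues the measured curve back to zero [1]. Folding every gate multiplies the noise by an integer. Partial folding and deliberate noise injection also give fractional factors [2,3].

Li et al. [4] connect ZNE with process tomography. Their Theorem 3 learns the output of a noisy random circuit to accuracy $\eta$ at cost $n^{\mathcal O(\log(1/\eta))}$, for any architecture, depth and noise strength. In their Sec. VI B, they learn the output at several multiples $r$ of the native noise and extrapolate to $r=0$. This application is supported numerically. It leaves open which multiples to use and how small $\eta$ must be.

Existing theory does not settle these points. The multi-exponential form of the noise response is known [5], and the nodes of Richardson extrapolation have been optimized [6]. Mohammadipour and Li [7] prove polynomial sample bounds, but they need a small derivative parameter that can grow with the number of qubits. General lower bounds on error mitigation [8,9] grow with the accumulated noise and do not distinguish between sets of amplification factors. Kumar [10] derives error floors for ZNE, including on equally spaced levels, from worst-case curves obeying a curvature bound. Such curves need not be the response of a typical circuit. This leads to the question:

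*How much of the efficiency of learning a noisy random circuit survives extrapolation to zero noise?*

In this paper we show that the answer depends on the available noise levels. At fixed total noise per qubit, and for the worst architecture and input, equally spaced levels need a number of samples exponential in a power of $1/\epsilon$. Unrestricted levels need only polynomially many. We find the exact exponent in both cases. For example, suppose the noise halves the polarization of an idle qubit over the whole circuit. The factors $1,2,3,\dots$ then need $\exp[\Theta(1/\epsilon)]$ samples, and the factors $1,3,5,\dots$ need $\exp[\Theta(1/\epsilon^2)]$. Fractional factors need about $\epsilon^{-9.24}$.

The main difficulty in the lower bounds is that the gates are random, so we cannot choose two confusable circuits. We instead construct architectures on which most circuits have a twin with nearly the same noisy response and a different ideal value.

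Several tools come from earlier work. We use the Pauli Markov chain and the orthogonality of Pauli paths [11,12], the $(2/3)^{|P|}$ bound for locally scrambled states [13], and the biased walk on subsets of qubits [14]. The combination of convex duality with complex analysis follows work on population recovery [15]. The Blaschke-product estimate is classical in Müntz approximation [16], and an arcsine exponent appears in the extrapolation of completely monotone functions [17]. Our contribution is to identify the class of response curves that random circuits generate, and to show that they realize its hardest members with constant probability.

## II. Preliminaries and notation

For a Pauli string $P\in\{I,X,Y,Z\}^{\otimes n}$, the weight $|P|$ counts its non-identity factors. We write ${\rm TV}$ for total variation distance and set $e_z(x)=e^{-zx}$. Positive constants $c,C$ may change from line to line. They depend only on the parameters $\lambda$ and $h$ introduced below.

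**Definition 1 (Observable norms).** For $O=\sum_Qc_QQ$, let
$$\|O\|_F^2=\sum_Qc_Q^2,\qquad \|O\|_*^2=\sum_Q(4/3)^{|Q|}c_Q^2 .$$

The two norms agree up to a constant when the terms of $O$ have bounded weight.

## III. Noisy Quantum Circuit Setup

An *ensemble* consists of an input state $\rho$ on $n$ qubits, an observable $O$, and an architecture with $d$ layers. Each layer $\mathcal C_t$ partitions the qubits into pairs and singletons and applies an independent Haar-random gate to each part. At noise level $z\ge0$, the circuit and its response are
$$\mathcal C^{(z)}=\mathcal E_z^{\otimes n}\mathcal C_d\cdots\mathcal E_z^{\otimes n}\mathcal C_1,\qquad f(z)={\rm Tr}[O\,\mathcal C^{(z)}(\rho)].$$
The depolarizing channel $\mathcal E_z$ multiplies $X,Y,Z$ by $e^{-z/d}$.

This is the model of Ref. [4] with depolarizing noise. A noise strength $\gamma$ per layer corresponds to the native level $\lambda=-d\ln(1-\gamma)\approx\gamma d$. We hold $\lambda>0$ fixed and assume that amplification is exact. The available levels are
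$$\Lambda_h=\{\lambda,\lambda+h,\lambda+2h,\dots\}\qquad\text{or}\qquad\Lambda_0=[\lambda,\infty).$$
Integer factors give $h=\lambda$, and odd factors give $h=2\lambda$.

**Definition 2 (Extrapolation rule).** A rule estimates $f(0)$. It may know the ensemble and the noise model, but not the sampled gates. With *budget* $N$, it receives one of two kinds of data.

- **Shots.** The rule adaptively chooses $N$ levels $z\in\Lambda$. For each, it receives one outcome of measuring $O$ on $\mathcal C^{(z)}(\rho)$.
- **Values.** For every $z\in\Lambda$, the rule receives a number $y_z$ with $|y_z-f(z)|\le\|O\|_F/\sqrt N$. These errors may be adversarial.

Shots describe ordinary ZNE. Values describe the procedure of Ref. [4], where $y_z$ is the prediction of a learned model. Every theorem below holds for both kinds of data. Probabilities and root-mean-square (RMS) errors include the randomness of the gates.

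## IV. Extrapolation from Equally Spaced Noise Levels

We first expand the response in Pauli paths $s=(s_0,\dots,s_d)$. Define
$$\Phi(s)=c_{s_d}{\rm Tr}[s_0\rho]\prod_{t=1}^d2^{-n}{\rm Tr}[s_t\,\mathcal C_t(s_{t-1})],\qquad x(s)=\frac1d\sum_{t=1}^d|s_t| .$$
For a function $\ell$, put $F[\ell]=\sum_s\Phi(s)\ell(x(s))$. Then $f(z)=F[e_z]$, so each path decays at a rate equal to its time-averaged weight. Large rates carry little variance.

**Lemma 1 (Distribution of decay rates).** Distinct paths satisfy $\mathbb E\,\Phi(s)\Phi(s')=0$. With $W(s)=\mathbb E\,\Phi(s)^2$, every ensemble satisfies
$$\sum_sW(s)\,2^{x(s)}\le\|O\|_*^2,\qquad \sum_sW(s)\,(3/2)^{x(s)}\le\|O\|_F^2 .$$

Set $\kappa=\frac12\ln2$. For finitely many levels $z_i\in\Lambda$ with real weights $w_i$, define
$$\beta(w)=\sup_{x\ge0}e^{-\kappa x}\Big|1-\sum_iw_ie^{-z_ix}\Big|,\qquad \Gamma(\eta)=\inf_w\big\{\beta(w)+\eta\|w\|_1\big\}.$$
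By Lemma 1, $\beta(w)$ controls the bias of $\sum_iw_if(z_i)$ on all ensembles at once. This gives the following rule.

> **Algorithm 1: Architecture-independent extrapolation**
>
> **Input:** Available levels $\Lambda$ and budget $N$.
>
> 1. Put $\eta=N^{-1/2}$. Choose levels and weights with $\beta(w)+\eta\|w\|_1\le2\Gamma(\eta)$.
> 2. Given values, output $\sum_iw_iy_{z_i}$.
> 3. Given shots, repeat the following $N$ times and output the mean: draw $i$ with probability $|w_i|/\|w\|_1$, measure at level $z_i$, and multiply the outcome by ${\rm sign}(w_i)\|w\|_1$.

On equally spaced levels this rule converges only as a power of $\ln N$. Our main theorem shows that no rule has a better rate.

**Theorem 1 (Equally spaced levels).** Fix $\lambda,h>0$ and let $\Lambda=\Lambda_h$. For all sufficiently large $N$:

(a) There is an ensemble with $O=Z_1$ and $n,d\le(\ln N)^C$ on which every rule with budget $N$ errs by at least $c(\ln N)^{-(\ln2)/h}$ with probability at least $1/4$.

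(b) On every ensemble, Algorithm 1 has RMS error at most $C\|O\|_*(\ln N)^{-(\ln2)/h}$.

Hence, for observables of bounded weight with $\|O\|_F\le1$, the budget needed to guarantee RMS error $\epsilon$ on all ensembles is $\exp[\Theta(\epsilon^{-h/\ln2})]$.

The hard architecture consists of many small blocks whose outputs are merged into one qubit by a tree of random gates. Each block contributes almost a single exponential $e^{-zx}$, with the rate $x$ set by the timing of its gates. The amplitude of this contribution contains a uniformly random phase. We change $J$ of these phases so that the responses at the first $J-1$ levels stay exactly the same while $f(0)$ moves. At all higher levels the response is exponentially small in $J$.

The input in Theorem 1(a) is a mixture involving GHZ states. Our proof uses them to reach the exact exponent, but the stretched-exponential cost does not require an entangled input.

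**Theorem 2 (Product input).** Fix $\lambda,h>0$ and let $\Lambda=\Lambda_h$. For all sufficiently large $N$, there is an ensemble with $\rho=|0^n\rangle\langle0^n|$, $O=Z_1$ and $n,d\le(\ln N)^C$ on which every rule with budget $N$ errs by at least $(\ln N)^{-C}$ with probability at least $1/4$.

Lemma 1 and the upper bound are proved in Appendix A. The hard circuits are built in Appendix B, and the lower bounds are proved in Appendix C.

## V. Extrapolation from Arbitrary Noise Levels

Fractional amplification factors restore a polynomial rate. Define
$$\omega=\frac2\pi\arcsin\frac{\kappa}{\kappa+\lambda}=\frac2\pi\arcsin\frac{\ln2}{\ln2+2\lambda}.$$

**Theorem 3 (Arbitrary levels).** Fix $\lambda>0$ and let $\Lambda=\Lambda_0$. For all sufficiently large $N$:

(a) There is an ensemble with $O=Z_1$, $n\le(\ln N)^C$ and $d\le\sqrt N(\ln N)^C$ on which every rule with budget $N$ errs by at least $N^{-\omega/2}(\ln N)^{-C}$ with probability at least $1/4$.

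(b) On every ensemble, Algorithm 1 has RMS error at most $2\|O\|_*N^{-\omega/2}$.

Ref. [4] also allows observables with global Pauli terms. For these, Theorems 1(b) and 3(b) hold with $\|O\|_F$ in place of $\|O\|_*$, provided $\ln2$ is replaced by $\ln(3/2)$ throughout. We do not claim that the resulting exponents are tight. All upper bounds use only second moments, so they also hold for gates drawn from 2-designs.

These theorems determine what the mitigation scheme of Ref. [4] must ask of its learner in order to work on all ensembles. With fractional multiples, learning accuracy $\eta=\Theta(\epsilon^{1/\omega})$ suffices and is necessary up to logarithmic factors. The truncation weight $\mathcal O(\log(1/\eta))$ then remains logarithmic in $1/\epsilon$. With integer multiples, one needs $\ln(1/\eta)=\Theta(\epsilon^{-\lambda/\ln2})$, whether the fit uses exponentials, splines or any other method.

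**Table I. Bounds on ZNE at error $\epsilon$.**

| Result | Responses | Noise levels | Conclusion |
|---|---|---|---|
| Mohammadipour and Li [7] | Small derivative bound | Chosen nodes in an interval | ${\rm poly}(1/\epsilon)$ samples suffice |
| Kumar [10] | Worst-case curves with a curvature bound | Includes equal spacing | Error floor |
| Theorem 1 | Random gates, worst architecture and input | Spacing $h$ | $\ln N=\Theta(\epsilon^{-h/\ln2})$ |
| Theorem 2 | Random gates, worst architecture, all-zero input | Spacing $h$ | $\ln N\ge\epsilon^{-c}$ |
| Theorem 3 | Random gates, worst architecture and input | All $z\ge\lambda$ | $N=\tilde\Theta(\epsilon^{-2/\omega})$ |

## VI. Discussion

For bounded-weight observables and fixed total noise per qubit, random gates remove the dependence of ZNE on system size. A polynomial dependence on accuracy requires, in addition, noise levels that are not confined to a fixed arithmetic progression. The optimal polynomial exponent is
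$$\frac2\omega=2+\frac8\pi\sqrt{\frac{\lambda}{\ln2}}+\mathcal O(\lambda)\qquad(\lambda\to0).$$
Ref. [4] observes that its bound for learning the noisy process varies smoothly with the noise strength. The optimal exponent for recovering the ideal value has a square-root singularity at zero noise.

The lower bounds have three restrictions. They are asymptotic at fixed $\lambda$ and $h$, and we have not optimized their constants. They use specially designed architectures, so they limit guarantees that cover all architectures and say nothing specific about brickwork circuits. Finally, they concern extrapolation of the response to one input. A method that uses the gate descriptions, probes other inputs, or varies the noise separately at different locations may do better.

It remains open whether integer factors suffice for a method that processes all learned Pauli coefficients jointly. The exact exponents for product inputs and for global observables are also open, as is the case of non-unital noise.

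## Appendix A: Upper Bounds

### 1. Proof of Lemma 1

The Pauli transfer matrix $R$ of a Haar gate on $m$ qubits satisfies
$$\mathbb E\,R_{PQ}R_{P'Q'}=\delta_{PP'}\delta_{QQ'}\Pi(P,Q).$$
The Markov kernel $\Pi$ fixes the identity and sends every other string to a uniformly random non-identity string [11]. Independence of the gates gives orthogonality of distinct paths, together with
$$W(s)=c_{s_d}^2\,{\rm Tr}[s_0\rho]^2\prod_t\Pi_t(s_t,s_{t-1}),\tag{A1}$$
where $\Pi_t$ is the kernel of layer $t$. Hence, for any fixed set $\mathcal S$ of paths,
$$\mathbb E\Big(\sum_{s\in\mathcal S}\Phi(s)\ell(x(s))\Big)^2=\sum_{s\in\mathcal S}W(s)\ell(x(s))^2.\tag{A2}$$

For $\mu>1$, convexity gives $\mu^{x(s)}\le d^{-1}\sum_t\mu^{|s_t|}$. It therefore suffices to bound, for each $t\ge1$,
$$\sum_sW(s)\mu^{|s_t|}=\sum_Pq_t(P)\,r_t(P)\,\mu^{|P|}.\tag{A3}$$
Here $q_t$ is the image of $q_d(Q)=c_Q^2$ under $\Pi_d,\dots,\Pi_{t+1}$. The other factor is $r_t(P)=\mathbb E\,{\rm Tr}[P\sigma_t]^2$, where $\sigma_t$ is the noiseless state after layer $t$.

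Since $\Pi_t(P,\cdot)$ depends only on the support of $P$, so does $r_t(P)$. Reduced states have purity at most one, so
$$\sum_{{\rm supp}P\subseteq B}r_t(P)\le2^{|B|}\quad\text{for every set of qubits }B.\tag{A4}$$
Thus $r_t(P)\le(2/3)^{|P|}$, which proves the second inequality.

For the first inequality, Eq. (A3) is linear in the $c_Q^2$, so we may take $O=Q$. Let $u_B$ be the uniform distribution on the $4^{|B|}$ strings supported within $B$. Replacing $q_d$ by the uniform distribution on strings with the same support as $Q$ leaves Eq. (A3) unchanged. This distribution is pointwise at most $(4/3)^{|Q|}u_{{\rm supp}Q}$.

A gate inside $B$ or disjoint from $B$ fixes $u_B$. A gate on $i\in B$ and $j\notin B$ maps it to $\frac15u_{B\setminus\{i\}}+\frac45u_{B\cup\{j\}}$. So $q_t$ is at most $(4/3)^{|Q|}$ times a convex combination of the $u_B$. By Eq. (A4), each of these satisfies
$$\sum_Pu_B(P)\,r_t(P)\,2^{|P|}\le4^{-|B|}2^{|B|}2^{|B|}=1.\qquad\square$$

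### 2. Proof of Theorems 1(b) and 3(b)

By Eq. (A2) and Lemma 1,
$$\mathbb E\Big(f(0)-\sum_iw_if(z_i)\Big)^2\le\|O\|_*^2\,\beta(w)^2 .$$
The gate-averaged output state is maximally mixed, so a shot has second moment $\|O\|_F^2$. For either kind of data, the additional RMS error is therefore at most $\eta\|w\|_1\|O\|_F$. Algorithm 1 thus has RMS error at most $2\|O\|_*\Gamma(\eta)$. With $\kappa=\frac12\ln\frac32$, the second inequality of Lemma 1 gives $2\|O\|_F\Gamma(\eta)$ instead. The next lemma, valid for either choice of $\kappa$, completes the proof.

**Lemma 2.** For small $\eta$, we have $\Gamma(\eta)\le\eta^\omega$ on $\Lambda_0$ and $\Gamma(\eta)\le C(\ln\frac1\eta)^{-2\kappa/h}$ on $\Lambda_h$.

*Proof.* On $C_0([0,\infty))$, consider the seminorm
$$g\mapsto\inf_w\Big\{\big\|g-\sum_iw_ie_{z_i+\kappa}\big\|_\infty+\eta\|w\|_1\Big\}.$$
Its value at $e_\kappa$ is $\Gamma(\eta)$. By the Hahn–Banach and Riesz theorems, some signed measure $\nu$ is dominated by this seminorm and attains it at $e_\kappa$. In particular $\|\nu\|\le1$. Its Laplace transform satisfies
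$$\hat\nu(\kappa)=\Gamma(\eta),\qquad|\hat\nu(\zeta)|\le1\ \ ({\rm Re}\,\zeta\ge0),\qquad|\hat\nu(z+\kappa)|\le\eta\ \ (z\in\Lambda).$$

Put $\zeta_0=\lambda+\kappa$. For $\Lambda_0$, consider $\hat\nu(\zeta_0\sin u)$ on the strip $0\le{\rm Re}\,u\le\pi/2$. It is bounded by $1$ throughout and by $\eta$ on the right edge. Hadamard's three-lines theorem at $u=\arcsin(\kappa/\zeta_0)$ gives $\Gamma(\eta)\le\eta^\omega$.

For $\Lambda_h$, put $\zeta_r=\zeta_0+rh$ and
$$\mathcal B(\zeta)=\prod_{r=0}^{R-1}\frac{\zeta_r-\zeta}{\zeta_r+\zeta}.$$
Let $\mathcal B_r$ be this product with factor $r$ omitted. Then
$$\sum_{r<R}\frac1{|\mathcal B_r(\zeta_r)|}\le\sum_{r<R}\frac{(2\zeta_0/h+2R)^{R-1}}{r!\,(R-1-r)!}\le e^{4\zeta_0/h+4R}.$$
Take $R=\lfloor\frac18\ln\frac1\eta\rfloor$. The function $\mathcal I=\sum_r\hat\nu(\zeta_r)\mathcal B_r/\mathcal B_r(\zeta_r)$ is bounded by $C\sqrt\eta$ on the right half-plane, and $\hat\nu-\mathcal I$ vanishes at the zeros of $\mathcal B$. Dividing by this finite Blaschke product preserves the supremum norm, so
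$$|\hat\nu(\kappa)|\le C\sqrt\eta+(1+C\sqrt\eta)\prod_{r<R}\frac{\lambda+rh}{\lambda+2\kappa+rh}\le CR^{-2\kappa/h}.\qquad\square$$

## Appendix B: Random Circuits with Prescribed Decay Rates

From now on $O=Z_1$. Every contributing path then has $x(s)\ge1$, and $\sum_sW(s)=\mathbb Ef(0)^2\le1$.

For a continuously differentiable $\ell$ on $[1,\infty)$, let $\|\ell\|=\sup|\ell|+\sup|\ell'|$. For a function $g$ on a torus, let $\|g\|_{C^1}$ be the largest of the suprema of $|g|$ and of the $|\partial_jg|$.

**Definition 3 (Emulation).** An ensemble *emulates* rates $x_1,\dots,x_J\ge1$, with amplitudes $a_j$ and defect $\Delta$, if its gates can be generated from independent variables $\mathcal G$ and $\varphi$, with $\varphi$ uniform on $(\mathbb R/2\pi\mathbb Z)^J$, so that
$$F[\ell]=H[\ell]+\sum_{j=1}^JA_j\,\ell(x_j)\cos\varphi_j+\Xi[\ell](\varphi).\tag{B1}$$
Here $H$ is integration against a finitely supported signed measure on $[1,\infty)$. Both $H$ and the $A_j$ depend only on $\mathcal G$, and we require
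$$\Pr[A_j\ge a_j\text{ for all }j]\ge0.9,\qquad\mathbb E\,\|\Xi[\ell]\|_{C^1}\le\Delta\|\ell\|\quad\text{for all }\ell.$$

**Lemma 3 (Hard architectures).** There are absolute constants $c,C,p>0$ such that the following holds for any rates $x_1,\dots,x_J\in[1,X]$.

(a) For every $\Delta\in(0,1)$, some ensemble emulates these rates with amplitudes $cj^{-p}2^{-x_j/2}$ and defect $\Delta$. It has $n\le CJ^2X$ and $d\le C(JX)^C/\Delta$, and it always satisfies $|f(z)|\le1/2$.

(b) For every even $k\ge C(X+\ln J)$, some ensemble with input $|0^n\rangle$ emulates these rates with amplitudes $cj^{-p}2^{-k/2}$ and defect $CJ^42^{-k}$. It has $n\le CJ^2k$ and $d\le2^{Ck}$.

We use two published facts.

- **Scramblers [18].** For even $k\ge12$, a brickwork circuit of Haar gates on $k$ qubits, of suitable depth $\mathcal O(k)$, has its fourth-moment channel within $4^{-k}$ of the Haar one in diamond norm. We call this circuit a scrambler. Composing it with independent unitaries preserves the property.
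- **Corners of Haar unitaries [19].** The squared singular values $t_1,t_2$ of a $2\times2$ corner of a Haar unitary in $U(4)$ have joint density $6(t_1-t_2)^2$ on $[0,1]^2$.

### 1. The common frame

Assign $400j$ disjoint blocks of qubits to rate $x_j$. Number the blocks $i=1,\dots,M$ in order of $j$, so that a block assigned to $x_j$ has $i\le400j^2$. Each block first evolves alone, under a unitary $V_i$ that contains a scrambler. Its first qubit is called its *leaf*.

The last $\mathcal O(\log M)$ layers merge the leaves along a binary tree in which leaf $i$ has depth at most $2\log_2i+1$. The Elias gamma code provides such a tree. Each internal node applies a two-qubit gate to the surviving qubits of its two children, and one of these qubits survives. The survivor at the root is the measured qubit.

Qubits that are not in a two-qubit gate receive single-qubit gates. These commute with the noise and can be absorbed into neighboring two-qubit gates, so one could equally leave those qubits idle.

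**Transmission through the tree.** Evolve $Z_1$ backward through the noiseless tree. Let $\mathbf t_i\cdot\boldsymbol\sigma$ be the part supported on leaf $i$ alone. A path contributing to it must follow the route between that leaf and the root, with the identity on every other wire.

By Haar invariance, $|\mathbf t_i|$ is a product of at most $2\log_2i+1$ independent copies of a variable $\xi\le1$. Here $\xi$ is the length of the Bloch vector that $U^\dagger Z_1U$ has on one specified qubit, for Haar $U\in U(4)$. The $Z$ component of this vector is distributed as $t_1+t_2-1$, which has bounded density. Hence $K_0=\mathbb E\,\xi^{-1/2}$ is finite, and
$$\Pr[|\mathbf t_i|\le y]\le y^{1/2}K_0^{2\log_2i+1}.$$
A union bound gives absolute constants $c,p_0$ such that, with probability at least $0.99$,
$$|\mathbf t_i|\ge c\,i^{-p_0}\quad\text{for all }i.\tag{B2}$$

**Transmission through a block.** Condition on the tree. Consider a block of $k$ qubits, and put $D=2^k$ and $Q=\mathbf t_i\cdot\boldsymbol\sigma/|\mathbf t_i|$. For fixed orthonormal states $\chi_0,\chi_1$, let $Y=\langle\chi_0|V_i^\dagger QV_i|\chi_1\rangle$.

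For Haar $V_i$, we have $\mathbb E\langle\chi_1|V_i^\dagger QV_i|\chi_1\rangle^2=1/(D+1)$, and the component of $V_i^\dagger QV_i\chi_1$ orthogonal to $\chi_1$ has a uniform direction. This gives
$$\mathbb E|Y|^2=\frac D{D^2-1},\qquad\mathbb E|Y|^4\le\frac2{D(D-1)}.$$
With a scrambler, these three moments change by at most $D^{-2}$. So $\mathbb E|Y|^2\ge1/(2D)$ and $\mathbb E|Y|^4\le4/D^2$. The Paley–Zygmund inequality yields the first of the bounds
$$\Pr\big[|Y|\ge\tfrac122^{-k/2}\big]\ge\tfrac1{64},\qquad\mathbb E\,\langle0^k|V_i^\dagger QV_i|0^k\rangle^2\le2^{1-k}.\tag{B3}$$
The second is the diagonal moment above, and it holds equally when $Q$ is any non-identity Pauli operator on the leaf.

The blocks are independent given the tree, and $\sum_j(63/64)^{400j}<0.01$. So, with probability at least $0.98$, Eq. (B2) holds and every rate has a block with $|Y|\ge\frac122^{-k/2}$.

**The phases.** Sample all gates, and call this sample $\mathcal G_0$. Then insert, before the first layer, a rotation of one qubit of block $i$ by an independent uniform angle $\theta_i$. Absorbing these rotations into the first layer leaves the law of the circuit unchanged.

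In both constructions below, the rotation turns a block state $(\chi_0+\chi_1)/\sqrt2$ into $(\chi_0+e^{\mathrm i\theta_i}\chi_1)/\sqrt2$, up to a global phase. Suppose this state has weight $p_i$ and the other blocks are maximally mixed. Its noiseless response is then a constant plus ${\rm Re}(e^{\mathrm i\theta_i}g_i)$, where
$$g_i=p_i\,\langle\chi_0|V_i^\dagger(\mathbf t_i\cdot\boldsymbol\sigma)V_i|\chi_1\rangle$$
is computed from $\mathcal G_0$.

For each $j$, select the assigned block $i$ with the largest $|g_i|$. Set $A_j=|g_i|$ and $\varphi_j=\theta_i+\arg g_i$. Let $\mathcal G$ consist of $\mathcal G_0$ and the unselected angles. Then $\varphi$ is uniform and independent of $\mathcal G$. If $p_i\ge1/(4i^2)$, the estimates above show that, with probability at least $0.98$,
$$A_j\ge c\,j^{-p}2^{-k_j/2}\quad\text{for all }j,\tag{B4}$$
where $k_j$ is the size of the blocks assigned to $x_j$.

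Finally, suppose $g$ depends on $m$ angles and has degree at most one in each. Cauchy–Schwarz on its $3^m$ Fourier coefficients gives
$$\|g\|_{C^1}\le3^{m/2}\|g\|_{L^2}.\tag{B5}$$

### 2. Proof of Lemma 3(a)

Let $k=k_j$ be the least even integer that is at least $x_j+11$. A block assigned to $x_j$ receives only single-qubit gates for its first
$$d_j=\lceil d(x_j-1)/(k-1)\rceil$$
layers. It then receives a scrambler, followed by single-qubit gates until the tree begins. Since $d_j\le d(1-1/k)+1$, this schedule fits once $d\ge CX(X+\log M)$.

With probability $p_i=1/(4i^2)$, the input is the GHZ state on block $i$ and is maximally mixed elsewhere. With the remaining probability it is maximally mixed everywhere. The circuit is unital and $\sum_ip_i<1/2$, so $|f|\le1/2$. We rotate about $Z$, with $\chi_0=|0^k\rangle$ and $\chi_1=|1^k\rangle$. Equation (B4) gives the claimed amplitudes.

Paths that start from a string of $I$'s and $Z$'s do not depend on the angles. We put them in $H$. Every other contributing path starts from a string in $\{X,Y\}^{\otimes k}$ on a single block $i$. Let $F_i[\ell]$ be the sum over these paths, so that $F_i[1]={\rm Re}(e^{\mathrm i\theta_i}g_i)$.

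Such a path has weight $k$ for $d_j$ layers and weight between $1$ and $k$ inside the scrambler. Afterwards it has weight exactly $1$, because a discarded qubit never interacts again and must end in the identity. Thus $|x(s)-x_j|\le Ck^2/d$.

Split
$$F_i[\ell]=\ell(x_j)F_i[1]+F_i[\ell-\ell(x_j)].$$
For selected blocks, the first term gives the sum in Eq. (B1). For the other blocks, it goes into $H$. The second terms together form $\Xi$. By Eqs. (A2) and (B5),
$$\mathbb E\|\Xi[\ell]\|_{C^1}\le CMX^2\|\ell\|/d .$$
Taking $d=\lceil CMX^2/\Delta\rceil$ with a large enough constant proves the claim. $\square$

### 3. Proof of Lemma 3(b)

All blocks now have $k$ qubits and start in $|0^k\rangle$. We rotate the first qubit about $X$. Thus $\chi_0=|+\rangle|0^{k-1}\rangle$, $\chi_1=|-\rangle|0^{k-1}\rangle$ and $p_i=1$, and Eq. (B4) again gives the amplitudes.

A *sweep* applies gates to $(k,k-1),\dots,(2,1)$, one per layer. Let $\bar w\ge3k/4$ be the mean weight of a uniformly random non-identity string on $k$ qubits. A block assigned to $x_j$ receives whole sweeps for $d_j$ layers, where
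$$\big|d_j-d(x_j-1)/(\bar w-1)\big|\le k.$$
It then receives a scrambler, followed by single-qubit gates until the tree begins. For $k\ge2X$ we have $d_j\le2d/3+k$, so this schedule fits when $d=2^{Ck}$.

For a nonempty set $S$ of blocks, let $F_S[\ell]$ be the sum over paths whose initial string is non-identity on exactly those blocks. It depends only on the angles $\theta_i$ with $i\in S$, and has degree at most one in each.

**Several blocks.** Condition the backward Markov chain of Eq. (A1) on its string at the leaves. The second bound in Eq. (B3) shows that the paths in $F_S$ have total variance at most $2^{(1-k)|S|}$. Our assumption on $k$ ensures $6M^22^{-k}\le1$. Equations (A2) and (B5) then give
$$\sum_{|S|\ge2}\mathbb E\|F_S[\ell]\|_{C^1}\le\|\ell\|\sum_{m\ge2}\binom Mm(6\cdot2^{-k})^{m/2}\le6M^22^{-k}\|\ell\|.\tag{B6}$$

**One block.** Consider the backward chain on the non-identity strings of one block. Every layer preserves the uniform distribution. From any string, one backward sweep reaches $Z_k$ with probability at least $15^{-k}$, because each active gate outputs $I\otimes Z$ with probability $1/15$. After $r$ sweeps, the chain is therefore within $(1-15^{-k})^r$ of uniform in total variation.

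Let $G_r$ be the total weight during sweep $r$, minus $(k-1)\bar w$. Then $|G_r|\le k^2$. For $r'>r$, the conditional mean of $G_{r'}$ given the first $r$ sweeps has modulus at most $2k^2(1-15^{-k})^{r'-r-1}$. Hence
$$\mathbb E\Big(\sum_rG_r\Big)^2\le5dk^415^k .$$
A path in $F_{\{i\}}$ has weight $1$ after the scrambler, so $x(s)=x_j+d^{-1}\sum_rG_r+\mathcal O(k^2/d)$. Using ${\rm Tr}[s_0\rho]^2\le1$ in Eq. (A1), we obtain
$$\mathbb E\|F_{\{i\}}[\ell-\ell(x_j)]\|_{C^1}\le C(k^415^k/d)^{1/2}\|\ell\|\le2^{-k}\|\ell\|\tag{B7}$$
for $d=2^{Ck}$.

Let $\Xi$ collect the terms in Eqs. (B6) and (B7). What remains is $\sum_i\ell(x_j)F_{\{i\}}[1]$, where $x_j$ is the rate of block $i$. The oscillating parts of the selected blocks give the sum in Eq. (B1), and the rest forms $H$. The defect is at most $7M^22^{-k}\le CJ^42^{-k}$. $\square$

## Appendix C: Sample Complexity Lower Bounds

### 1. Twin circuits

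An ensemble has *$(\eta,\epsilon)$-twins* if two circuits, each with the law of the ensemble, can be coupled so that their responses satisfy
$$\sup_{z\in\Lambda}|f(z)-\tilde f(z)|\le\eta\quad\text{and}\quad|f(0)-\tilde f(0)|\ge2\epsilon\tag{C1}$$
with probability at least $3/4$.

**Lemma 4.** Suppose an ensemble has $(\eta,\epsilon)$-twins. Assume either that $\eta\le1/(2N)$, or that $\eta\le1/(3\sqrt N)$ and $|f|\le1/2$ always. Then every rule with budget $N$ errs by at least $\epsilon$ with probability at least $1/4$.

*Proof.* For shots, fix a pair satisfying Eq. (C1). In the first case, the two transcripts have total variation distance at most $N\eta/2$. In the second case, each shot contributes relative entropy at most $\frac43\eta^2$, and we apply the chain rule and Pinsker's inequality. In both cases the distance is at most $1/3$, even for adaptive rules. The two failure probabilities therefore sum to at least $2/3$. Averaging over the coupling gives failure probability at least $\frac12\cdot\frac34\cdot\frac23=\frac14$.

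For values, make the coupling exchangeable by swapping the two circuits with probability $1/2$. Supply $(f+\tilde f)/2$ on the event (C1), and supply $f$ otherwise. On that event the data are the same for both orders of the pair, so the failure probability is at least $3/8$. $\square$

**Lemma 5 (Stability of the phases).** Let $\varphi$ be uniform on $(\mathbb R/2\pi\mathbb Z)^J$, and let $y=(\cos\varphi_j)_j$.

(a) For $\delta\in\mathbb R^J$, ${\rm TV}(y,y+\delta)\le\sum_j\sqrt{2|\delta_j|}$.

(b) If $\|\xi_j\|_{C^1}\le J^{-5}$ for all $j$, then ${\rm TV}(y,y+\xi(\varphi))=\mathcal O(J^{-1/3})$.

*Proof.* (a) It suffices to treat one coordinate with $0<\delta\le1$. The density $1/(\pi\sqrt{1-y^2})$ exceeds its translate exactly on $(-1,-1+\delta)\cup(\delta/2,1)$. Integrating the difference gives
$${\rm TV}\le2\Pr[y>1-\delta]=\tfrac2\pi\arccos(1-\delta)\le\sqrt{2\delta}.$$

(b) Restrict every angle to lie at distance at least $J^{-4/3}$ from $\{0,\pi\}$. This removes probability $\mathcal O(J^{-1/3})$ and leaves $2^J$ boxes. On them, for large $J$, define $\Psi_j$ in the same half-circle as $\varphi_j$ by $\cos\Psi_j=\cos\varphi_j+\xi_j$. Then $\sin^2\Psi_j=\sin^2\varphi_j+\mathcal O(J^{-5})$, so
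$$\partial_i\Psi_j=\frac{\delta_{ij}\sin\varphi_j-\partial_i\xi_j}{\sin\Psi_j}=\delta_{ij}+\mathcal O(J^{-7/3}).$$
The Jacobian matrix is within $\mathcal O(J^{-4/3})$ of the identity in operator norm. Hence $\Psi$ is injective on each box, with determinant $1+\mathcal O(J^{-1/3})$. Different boxes have disjoint images. The image of the restricted measure thus has density at most $1+\mathcal O(J^{-1/3})$ relative to the uniform measure. Taking cosines proves the claim. $\square$

### 2. Rates that equally spaced levels cannot resolve

Write $z_r=\lambda+rh$, and let $p$ be the constant of Lemma 3. The tree weakens rate $j$ by a factor $j^{-p}$. We therefore need a combination of exponentials that vanishes on the first levels and whose coefficients decay faster than this.

**Lemma 6.** For all large $J$, there are rates $1\le x_j\le\frac2h\ln J+C$ and real numbers $b_j$, for $j=1,\dots,J$, such that
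$$|b_j|\le Cj^{-p-4},\qquad\Big|\sum_jb_j\Big|\ge c,\qquad\sum_jb_je^{-z_rx_j}=0\quad(0\le r\le J-2).$$
Moreover, the span of $e_{z_0},\dots,e_{z_{J-1}}$ has a basis $\ell_1,\dots,\ell_J$ with $\ell_j(x_i)=\delta_{ij}$ and $\|\ell_j\|\le J^C$.

*Proof.* **Nodes.** Fix an integer $m$ with $2m\ge p+6$, and put $R=J-m$. Take the $R$ Chebyshev nodes in $[0,1]$ together with $m$ smaller nodes:
$$v_{m+l}=\sin^2\frac{(2l-1)\pi}{4R}\quad(1\le l\le R),\qquad v_i=\frac{i\,v_{m+1}}{m+1}\quad(1\le i\le m).$$
Then $cj^2/J^2\le v_j\le Cj^2/J^2$. Set $x_j=1+h^{-1}\ln(1/v_j)$. In terms of $v=e^{-h(x-1)}$ and $\alpha=\lambda/h$, we have $e^{-z_rx}=e^{-z_r}v^{\alpha+r}$.

With $T_R$ the Chebyshev polynomial, the node polynomial is
$$\Omega(v)=\prod_j(1-v/v_j)=T_R(1-2v)\prod_{i\le m}(1-v/v_i).$$
We claim that
$$v_j|\Omega'(v_j)|\ge cj^{2m}.\tag{C2}$$
For $j>m$, the Chebyshev factor contributes $R\sqrt{v_j/(1-v_j)}\ge1/2$. Each of the other $m$ factors has modulus at least $v_j/(mv_{m+1})\ge cj^2$. For $j\le m$, the left side equals $\prod_{i\ne j}|1-v_j/v_i|$. This is bounded below, because every factor is at least $1/(m+1)$ and $\sum_iv_j/v_i\le C$.

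**Coefficients.** Define
$$b_j=\frac{(v_1/v_j)^\alpha}{v_1\,\Omega'(v_j)}.$$
Equation (C2) gives $|b_j|\le C(v_j/v_1)j^{-2m}\le Cj^{-p-4}$. For any function $g$,
$$\sum_j\frac{g(v_j)}{\Omega'(v_j)}=(-1)^J\Big(\prod_jv_j\Big)\,g[v_1,\dots,v_J],$$
where the last factor is a divided difference. It vanishes on polynomials of degree at most $J-2$, which gives the stated cancellations.

To bound $\sum_jb_j$, apply this identity to $g(v)=v^{-\alpha}$. With $q=\lceil\alpha\rceil$,
$$v^{-\alpha}=c\int_0^\infty t^{q-\alpha}(v+t)^{-q-1}\,dt .$$
The divided difference of $(v+t)^{-q-1}$ is $(-1)^{J-1}$ times
$$\frac{(-\partial_t)^q}{q!}\prod_j(v_j+t)^{-1}\ \ge\ (v_1+t)^{-q}\prod_j(v_j+t)^{-1}.$$
The inequality holds because every term in the Leibniz expansion is positive. Keeping only $t\le v_1$ in the integral, we obtain
$$\Big|\sum_jb_j\Big|\ge c\,v_1^{\alpha-1}e^{-\sum_jv_1/v_j}\int_0^{v_1}t^{q-\alpha}(2v_1)^{-q}\,dt\ge c .$$

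**Basis.** Take $\ell_j=(v/v_j)^\alpha L_j(v)$, where $L_j(v)=\Omega(v)/[(v-v_j)\Omega'(v_j)]$ is the Lagrange polynomial. On $[0,1]$ we have $|\Omega|\le(CJ^2)^m$. Markov's polynomial inequality [16] states that $\sup|g'|\le2J^2\sup|g|$ on $[0,1]$ when $\deg g\le J$. Together with the mean value theorem and Eq. (C2), it bounds $\Omega'$, $L_j$ and $L_j'$ by $J^C$. Since $d/dx=-hv\,d/dv$, it follows that $\|\ell_j\|\le J^C$. $\square$

### 3. Proof of Theorems 1(a) and 2

**Lemma 7.** There is a constant $K$ such that the following holds for all large $J$ and all $a>0$. If an ensemble emulates the rates of Lemma 6 with amplitudes $aj^{-p}$ and defect $aJ^{-K}$, then it has $(Ce^{-hJ},ca)$-twins on $\Lambda_h$.

*Proof.* Call $\mathcal G$ *good* if $A_j\ge aj^{-p}$ for all $j$ and
$$\|\Xi[1]\|_{C^1}+\sum_j\|\Xi[\ell_j]\|_{C^1}\le aJ^{-p-5}.$$
For large $K$, Markov's inequality shows that $\mathcal G$ is good with probability at least $0.9-o(1)$ as $J\to\infty$. Fix a good $\mathcal G$ and define
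$$Y_j(\varphi)=\frac{F[\ell_j]-H[\ell_j]}{A_j}=\cos\varphi_j+\frac{\Xi[\ell_j](\varphi)}{A_j}.$$
For $r\le J-1$ we have $e_{z_r}=\sum_je^{-z_rx_j}\ell_j$. This gives the exact identities
$$f(z_r)=H[e_{z_r}]+\sum_jA_je^{-z_rx_j}Y_j .\tag{C3}$$
At zero noise, Eq. (B1) gives
$$\Big|f(0)-H[1]-\sum_jA_jY_j\Big|\le aJ^{-p-5}.\tag{C4}$$

Let $\delta_j=\sigma ab_j/A_j$, so that $|\delta_j|\le C\sigma j^{-4}$. For a small enough constant $\sigma>0$, the two parts of Lemma 5 give ${\rm TV}(Y,Y+\delta)\le0.1+o(1)$. Take a maximal coupling of these laws and lift it to the angles. We obtain uniform vectors $\varphi,\tilde\varphi$ with $Y(\tilde\varphi)=Y(\varphi)+\delta$ with probability at least $0.9-o(1)$. If $\mathcal G$ is not good, set $\tilde\varphi=\varphi$. Both $(\mathcal G,\varphi)$ and $(\mathcal G,\tilde\varphi)$ then generate circuits with the law of the ensemble.

When the coupling succeeds, Eq. (C3) and Lemma 6 give $\tilde f(z_r)=f(z_r)$ for all $r\le J-2$. Equation (C4) gives
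$$|\tilde f(0)-f(0)|\ge\sigma a\Big|\sum_jb_j\Big|-2aJ^{-p-5}\ge ca .$$

It remains to treat the higher levels. For $z\ge1$, Eq. (A2) and $x(s)\ge1$ give $\mathbb E|\partial_zf(z)|\le e^{-z}$. Since $f(z)\to0$ as $z\to\infty$, integration yields
$$\mathbb E\sup_{z\ge z_{J-1}}|f(z)|\le e^{-z_{J-1}}.$$
Except with probability $0.02$, both responses are therefore at most $100e^{-z_{J-1}}$ in modulus at all remaining levels. All these events hold together with probability at least $0.81-0.02-o(1)>3/4$. $\square$

Choose $J=\lceil C\ln N\rceil$ so that the closeness parameter in Lemma 7 is at most $1/(2N)$. The largest rate is at most $X=\frac2h\ln J+C$.

For Theorem 1(a), apply Lemma 3(a) with
$$a=c\,2^{-X/2}\ge cJ^{-(\ln2)/h},\qquad\Delta=aJ^{-K}.$$
Both $n$ and $d$ are polynomial in $J$. Lemmas 7 and 4 give error at least $cJ^{-(\ln2)/h}$ with probability at least $1/4$.

For Theorem 2, apply Lemma 3(b), for which $a=c\,2^{-k/2}$. Its defect $CJ^42^{-k}$ is at most $aJ^{-K}$ once $k$ is a large enough multiple of $\ln J$. Then $n$, $d$ and $1/a$ are polynomial in $J$, and Lemmas 7 and 4 finish the proof. $\square$

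### 4. Proof of Theorem 3(a)

**An extremal measure.** Let $\tau$ be large and put $\eta=e^{-\pi\tau/2}$. We use the Macdonald function
$$K_{\mathrm i\tau}(u)=\tfrac12\int_{\mathbb R}e^{-u\cosh t+\mathrm i\tau t}\,dt\qquad(u>0).$$
Shifting the contour to ${\rm Im}\,t=\vartheta=\pi/2-1/\tau$ and integrating over $u$ gives
$$\int_0^\infty|K_{\mathrm i\tau}(u)|\,du\le\frac{\pi e^{-\tau\vartheta}}{2\cos\vartheta}\le C\tau\eta .$$
Its Laplace transform is [20]
$$\int_0^\infty e^{-yu}K_{\mathrm i\tau}(u)\,du=\int_0^\infty\frac{\cos\tau t\,dt}{y+\cosh t}=\frac{\pi}{\sinh\pi\tau}\cdot\frac{\sinh\tau\theta}{\sin\theta},\qquad y=\cos\theta .$$
For $y=\cosh t\ge1$, the last factor becomes $\sin(\tau t)/\sinh t$, which has modulus at most $\tau$. For $y=\kappa/(\kappa+\lambda)$, we have $\theta=\frac\pi2(1-\omega)$. Divide the measure $K_{\mathrm i\tau}(u)\,du$ by $C\tau\eta$ and rescale $u$ by $\kappa+\lambda$. This gives a signed measure $\nu$ on $[0,\infty)$ with
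$$\|\nu\|\le1,\qquad|\hat\nu(\zeta)|\le\eta\ \ (\zeta\ge\kappa+\lambda),\qquad\hat\nu(\kappa)\ge c\,\eta^\omega/\tau .$$

**Discretization.** Restrict $\nu$ to $[0,U]$, where $U=\kappa^{-1}\ln(1/\eta)$. This changes $\hat\nu(\zeta)$ by at most $\eta$ for $\zeta\ge\kappa$.

By Carathéodory's theorem, there is a signed measure $\sum_{j\le J}\nu_j\delta_{u_j}$ on $[0,U]$, of total variation at most one, with the same moments as this restriction up to degree $J-2$. Take $J=\lceil C\tau^2\rceil$. For $\kappa\le\zeta\le\kappa+\ln(1/\eta)$, the Taylor remainder of $e^{-\zeta u}$ on $[0,U]$ is at most $(\zeta U)^{J-1}/(J-1)!\le\eta$. On this range, the Laplace transform of the atomic measure is therefore within $3\eta$ of $\hat\nu$.

Put $x_j=1+u_j$ and $b_j=\nu_je^{-\kappa u_j}$. Then
$$|b_j|\le\sqrt2\,2^{-x_j/2},\qquad\sum_jb_j\ge c\,\eta^\omega/\tau,\qquad\Big|\sum_jb_je^{-zx_j}\Big|\le4\eta\quad(z\ge\lambda).$$
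The second bound uses $\omega<1$. For $z>\ln(1/\eta)$, the third follows directly from $x_j\ge1$.

**Twins.** Apply Lemma 3(a) to these rates with defect $\Delta=c\eta$. The function $z\mapsto\Xi[e_z]$ is a finite sum of decaying exponentials, so
$$\mathbb E\sup_{z\ge\lambda}\|\Xi[e_z]\|_{C^1}\le\Delta\int_\lambda^\infty\|xe^{-zx}\|\,dz\le C\Delta .$$
For small enough $c$, with probability at least $0.89$ over $\mathcal G$, the amplitude bounds hold and $|\Xi[e_z](\varphi)|\le\eta$ for all $\varphi$ and all $z\in\{0\}\cup\Lambda_0$.

For such $\mathcal G$, set $\delta_j=\sigma J^{-p-2}b_j/A_j$, so that $|\delta_j|\le C\sigma J^{-2}$. For a small constant $\sigma$, Lemma 5(a) gives a coupling of uniform angles with $\cos\tilde\varphi_j=\cos\varphi_j+\delta_j$ for all $j$, with probability at least $0.9$. For other $\mathcal G$, set $\tilde\varphi=\varphi$. By Eq. (B1), with probability greater than $3/4$,
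$$\sup_{z\ge\lambda}|\tilde f(z)-f(z)|\le6\eta,\qquad|\tilde f(0)-f(0)|\ge cJ^{-p-2}\eta^\omega/\tau-2\eta\ge\eta^\omega\tau^{-C}.$$

Choose $\tau$ so that $\eta=1/(18\sqrt N)$. Lemma 3(a) then gives $n\le(\ln N)^C$, $d\le\sqrt N(\ln N)^C$ and $|f|\le1/2$. The second case of Lemma 4 completes the proof. $\square$
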